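# On the sharp noise threshold for coupling from the past with the Gibbs sampler

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a Markov random field on a graph with $N$ vertices and maximum degree $d$, whose conditional distributions at each vertex have a common part of mass $\gamma$. Häggström and Nelander showed that coupling from the past with the single-site Gibbs sampler takes $O(N\log N)$ expected steps if $\gamma>1-1/(d+1)$. We determine how far this condition can be relaxed when all finite state spaces are allowed. For $d\ge3$ and the uniform random scan, the result remains true above a critical value $\gamma_c(d)$. Below it, there are strictly positive fields with pair interactions whose Gibbs sampler mixes in $O(N\log N)$ steps, while every Markovian coupling needs exponential time. As $d\to\infty$, we have $1/(1-\gamma_c(d))=d-0.4068\ldots+o(1)$. If the order of the updates may be chosen freely in advance, the constant $0.4068\ldots$ becomes $1/2$.

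## 1. Introduction

The **coupling from the past** (CFTP) algorithm of Propp and Wilson [18] turns a Markov chain into an exact sampler. Häggström and Nelander [8] adapted it to Markov random fields without monotonicity, by keeping a list of possible values at each vertex; see also Huber [11]. Their general bound on the running time, [8, Theorem 7.1], involves one parameter of the field: the probability $\gamma$ with which a vertex can be updated without looking at its neighbours. On graphs of maximum degree $d$, it gives $O(N\log N)$ expected steps when
$$\frac1{1-\gamma}>d+1. \tag{1.1}$$
They close their paper by proposing the problem of improving this result.

A branching process comparison replaces $d+1$ by $d$. This is the *high noise* condition of Häggström and Steif [9], which is still in use [7, 19]. In the other direction, the best obstruction we know of is the hard-core model just above its uniqueness threshold on the tree. There $1/(1-\gamma)\sim d/e$, and the Gibbs sampler itself can mix exponentially slowly [16].

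This leaves a gap of a factor $e$. One might hope to gain that factor through the free choice of the update function, or of the order in which vertices are visited. We show that this is impossible, and find what can be gained. The results concern the single-site Gibbs sampler, and worst cases are taken over all finite state spaces.

(i) On every graph, the worst-case running time with the best update function equals the extinction time of a certain contact process (Theorem 4.1).

(ii) For the uniform random scan and each $d\ge3$, the worst case changes from $O(N\log N)$ to exponential at a single value $\gamma_c(d)$. The exponential examples have a Gibbs sampler which mixes in $O(N\log N)$ steps (Theorem 6.1).

(iii) The optimal right-hand side in (1.1) is therefore $1/(1-\gamma_c(d))$. It lies strictly between $d-1$ and $d$, and equals $d-\kappa+o(1)$, where
$$\kappa=2\int_0^1\frac{e^{-r}-1+r}{r}\,dr=0.4068\ldots$$
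(Theorem 5.2).

(iv) For the best order of updates fixed in advance, the optimal right-hand side is $d-\frac12+o(1)$. It is attained by updating each vertex along a translate of a Cantor set (Theorem 7.1).

That Markovian couplings can be exponentially slower than mixing was shown by Kumar and Ramesh [13], for a chain on matchings. Closer to our setting, Ding *et al.* [6] give a lower bound on the list size produced by one update of a bounding chain for colourings. Neither result identifies the threshold in $\gamma$.

The main task is to find a field in which every disagreement spreads almost as fast as $\gamma$ permits. Transition rules with this property are easy to write down, but ours must be the conditional distributions of a single measure.

The paper is organized as follows. Section 2 recalls the algorithm, Section 3 constructs the field, and Section 4 compares CFTP with the contact process. The critical value is studied in Section 5, and the dichotomy is proved in Section 6. Section 7 treats other scans, and Section 8 contains some remarks.

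## 2. Markov random fields and the algorithm

Let $G=(V,E)$ have $N\geq2$ vertices and maximum degree at most $d$. For $A\subseteq V$, let $\partial A$ be the set of vertices outside $A$ with a neighbour in $A$. Let $\pi$ be the distribution of a Markov random field on $G$ with finite state space $S$. Write $\pi_v(\cdot\mid\xi)$ for the conditional distribution at $v$ given that the other values agree with $\xi$.

**Definition 2.1.** *The field has **noise** $\gamma$ if for every $v$ there is a measure $Q_v$ on $S$ of mass $\gamma$ such that $\pi_v(\cdot\mid\xi)\ge Q_v$ for all $\xi$ of positive probability.*

Throughout, $0<\gamma<1$ and $\varepsilon=1-\gamma$.

At time $t$, the Gibbs sampler resamples the value at a vertex $W_t$ from its conditional distribution. The sequence $(W_t)$ is the **scan**. It is either deterministic or i.i.d. uniform, and we call the latter the **random scan**. A step is realized as $X_{t+1}=\phi(X_t,U_t,W_t)$, where the $U_t$ are independent and uniform on $[0,1]$. Any $\phi$ giving the correct transition probabilities is allowed.

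Let $T_c$ be the least $t$ such that the chains started from all configurations at time $-t$ agree at time $0$. The algorithm of [8] detects this event as follows. Each vertex starts with the list $S$. An update replaces the list at $W_t$ by the set of values that $\phi$ can produce from configurations consistent with the current lists. Let $T_*$ be the least $t$ such that, starting at time $-t$, all lists are singletons at time $0$. Then $T_c\le T_*$. Our lower bounds are for $T_c$, so they apply however coalescence is detected.

A field with noise $\gamma$ admits a **multigamma coupler** [8]. This is a $\phi$ for which the new value at $v$ depends on the configuration only through $\partial v$, and does not depend on it at all when $U_t\le\gamma$.

## 3. An extremal example

Our example is a lattice gas with an empty state $0$ and $q$ types of particles. Each vertex is occupied with probability close to $\varepsilon$, whatever its neighbours do. However, any change in the neighbourhood changes the distribution of its type almost completely.

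**Theorem 3.1.** *Given $d$, $\gamma$ and $0<\delta\le\frac12$, there are $q$ and $C$ such that every graph of maximum degree at most $d$ carries a strictly positive Markov random field, with pair interactions and state space $\{0,\dots,q\}$, satisfying the following.*

(a) *For all $v$ and $\xi$, we have $\gamma\le\pi_v(0\mid\xi)\le\gamma+\delta$, and $\pi_v(s\mid\xi)\le\delta$ for $s\ne0$. In particular, the field has noise $\gamma$.*

(b) *If $\xi$ and $\xi'$ differ somewhere on $\partial v$, then $\sum_{s\ne0}\min\{\pi_v(s\mid\xi),\pi_v(s\mid\xi')\}\le\delta$.*

(c) *The random scan Gibbs sampler has spectral gap at least $(1-\delta)/N$ and total variation mixing time at most $CN\log N$.*

### 3.1. The construction

Fix $0<\theta<\min\{\varepsilon,\frac12\}$ so small that $(\gamma+\theta)/(1-\theta)\le\gamma+\delta$ and $3\theta/(1-\theta)\le\delta$. Write $[q]=\{1,\dots,q\}$. For each $c\in[2d]$, define a symmetric matrix $M_c$ by $M_c(0,\cdot)=M_c(\cdot,0)=1$ and
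$$M_c(s,t)=\theta+\frac{1-\theta}{\theta}B_c(s,t),\qquad s,t\in[q].$$
Here the $B_c(s,t)=B_c(t,s)$, $s\le t$, are independent Bernoulli variables with mean $\theta$. The entries of $M_c$ have mean $1$ and lie in $[\theta,1/\theta]$.

For $I\subseteq[2d]\times[q]$ with $|I|\le d$, put $F_I(s)=\prod_{(c,t)\in I}M_c(s,t)$. Let $\langle\cdot\rangle$ denote the average over $s\in[q]$.

**Lemma 3.2.** *For all large $q$, the matrices can be chosen so that, for all such sets $I\neq J$ and all $c$,*
$$|\langle F_I\rangle-1|\le\theta,\qquad \langle\min(F_I,F_J)\rangle\le3\theta,\qquad \|(M_c(s,t)-1)_{s,t}\|_{\rm op}\le q^{4/5}.$$

**Proof.** Fix $I$ and $J$, and discard the at most $2d$ values of $s$ that occur as second coordinates in $I\cup J$. They contribute $O(1/q)$ to the averages. For the remaining $s$, the variables $M_c(s,t)$ with $(c,t)\in I\cup J$ are all independent. Thus $EF_I(s)=1$. If, say, $(c,t)\in I\setminus J$, then
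$$E\min(F_I(s),F_J(s))\le E[F_I(s);B_c(s,t)=0]+E[F_J(s);B_c(s,t)=1]\le2\theta.$$
The summands are bounded by $\theta^{-d}$. By Hoeffding's inequality, the first two bounds fail with probability exponentially small in $q$, and there are only polynomially many pairs $I,J$.

Finally, the matrix $(M_c(s,t)-1)$ has independent, bounded, centred entries on and above the diagonal. The expected trace of its fourth power is therefore $O(q^3)$. By Markov's inequality, the third bound holds with probability tending to $1$. ∎

Fix such matrices. Colour the edges of $G$ with colours $c(vw)\in[2d]$ so that edges sharing a vertex get different colours. Put $\nu(0)=\gamma+\theta$ and $\nu(s)=(\varepsilon-\theta)/q$ for $s\in[q]$, and let
$$\pi(\xi)\propto\prod_{v\in V}\nu(\xi(v))\prod_{vw\in E}M_{c(vw)}(\xi(v),\xi(w)).$$

**Proof of Theorem 3.1(a), (b).** Given $v$ and $\xi$, let $I=\{(c(vw),\xi(w)):w\sim v,\ \xi(w)\ne0\}$. Then
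$$\pi_v(0\mid\xi)=\frac{\gamma+\theta}{Z_I},\qquad \pi_v(s\mid\xi)=\frac{(\varepsilon-\theta)F_I(s)}{qZ_I}\le\frac{2\theta^{-d}}q\quad(s\neq0), \tag{3.1}$$
where $Z_I=\gamma+\theta+(\varepsilon-\theta)\langle F_I\rangle\in[1-\theta,1+\theta]$. This gives (a) for large $q$. Since the edge colours at $v$ are distinct, different configurations on $\partial v$ give different sets $I$. Hence the sum in (b) is at most $3\theta/(1-\theta)$. ∎

### 3.2. Rapid mixing

We use a theorem of Chen, Liu and Vigoda [5], in the form given in [3, Theorem 1.6], which allows edge-dependent interactions. Consider a strictly positive field with pair interactions. Suppose that, under any conditioning on the values at any set of vertices, all single-site probabilities at the other vertices are at least $b>0$, and
$$\operatorname{Var}\Big(\sum_vf_v(X(v))\Big)\le(1+\eta)\sum_v\operatorname{Var}f_v(X(v)) \tag{3.2}$$
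for all functions $f_v$. Then the mixing time is at most $C(b,\eta,d)N\log N$. (Inequality (3.2) is the hypothesis of $\eta$-spectral independence, because the influence matrix has quadratic form $\sum_{v\ne w}\operatorname{Cov}(f_v,f_w)$.)

**Proof of Theorem 3.1(c).** Let $v\sim w$, and condition on all other values. The joint distribution at $v$ and $w$ is $\mu(s,t)=\alpha(s)\beta(t)M_c(s,t)/Z$, where $\alpha$ and $\beta$ are distributions of the form (3.1). By (3.1) and Lemma 3.2,
$$\Big|\sum_{s,t}\alpha(s)\beta(t)(M_c(s,t)-1)f(s)g(t)\Big|\le r\|f\|_{L^2(\alpha)}\|g\|_{L^2(\beta)},\qquad r=2\theta^{-d}q^{-1/5}.$$
Take $q$ so large that $r\le\frac12$, which gives $\frac12\le Z\le\frac32$.

Let $f$ and $g$ have mean $0$ and variance $1$ under $\alpha$ and $\beta$ respectively. Then $|E_\mu fg|$, $|E_\mu f|$ and $|E_\mu g|$ are at most $2r$. Since $\mu\ge\frac\theta2\,\alpha\times\beta$, both variances under $\mu$ are at least $\theta/2$. So under $\mu$, any function of $X(v)$ has correlation at most $\rho=8r/\theta$ with any function of $X(w)$. Enlarge $q$ so that $\rho<1$ and $d\rho/(1-\rho)\le\delta$.

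We now square the generator, as in Knabe [12]. Let $P_v$ be conditional expectation given the values off $v$, and put $H_v=\mathrm{Id}-P_v$ and $H=\sum_vH_v$. For nonadjacent $v$ and $w$ these projections commute, so $(H_vf,H_wf)\ge0$ in $L^2(\pi)$.

For $v\sim w$, work in $L^2(\mu)$ and subtract the mean from $f$. Put $a=P_vf$, $a'=P_wf$, $x=H_vf$ and $y=H_wf$. Since $x-y=a'-a$, $x\perp a$ and $y\perp a'$,
$$(1-\rho)(\|a\|^2+\|a'\|^2)\le\|x-y\|^2=(x,a')+(y,a).$$
By Cauchy–Schwarz, $\|x-y\|^2\le(\|x\|^2+\|y\|^2)/(1-\rho)$, that is,
$$2(x,y)\ge-\frac{\rho}{1-\rho}(\|x\|^2+\|y\|^2).$$
Averaging over the conditioning and summing over pairs, we obtain
$$\|Hf\|^2\ge(1-\delta)\sum_v\|H_vf\|^2=(1-\delta)(f,Hf).$$
Thus the nonzero eigenvalues of $H$ are at least $1-\delta$. The Gibbs sampler is irreducible with transition operator $\mathrm{Id}-H/N$, so the bound on the gap follows.

The same argument applies after any conditioning. As in [1], we apply the resulting inequality $(1-\delta)\operatorname{Var}f\le\sum_v\|H_vf\|^2$ to $f=\sum_vf_v(X(v))$. This gives (3.2) with $\eta=1$. By (3.1), all conditional single-site probabilities are bounded below independently of $G$, so the quoted theorem applies. ∎

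## 4. The worst-case running time

Fix a scan, and declare each update **open** with probability $p$, independently. Define a contact process on subsets of $V$ by
$$D_{t+1}=\begin{cases}D_t\cup\{W_t\}&\text{if the update is open and }W_t\text{ has a neighbour in }D_t,\\ D_t\setminus\{W_t\}&\text{otherwise.}\end{cases}$$

Its **dual** is a set of *tokens*, at most one per vertex, which reads the updates backwards in time. An update of a vertex carrying a token is a **test**, and removes that token. An open test is a **burst**, and also puts a token on every neighbour that lacks one. Other updates have no effect. Backward processes of this kind are familiar from [9] and [15].

By induction on $t$, the contact process started from $B$ at time $-t$ meets $A$ at time $0$ if and only if the dual started from $A$ meets $B$ after $t$ steps. Both processes are increasing in $p$ and in the graph. They are also **additive**: the process started from a union is the union of the processes. Let $\tau_p$ be the number of steps until the dual started from $V$ is empty.

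**Theorem 4.1.** *For every graph, every scan and every $t$,*
$$\sup_\pi\inf_\phi P(T_*>t)=P(\tau_\varepsilon>t)\qquad\text{and}\qquad\sup_\pi\inf_\phi E[T_*]=E[\tau_\varepsilon],$$
*where the suprema are over all finite-state Markov random fields with noise $\gamma$. The same holds with $T_c$ in place of $T_*$.*

**Proof.** For a multigamma coupler, call an update open if $U_t>\gamma$. The updated list is a singleton if the update is not open, or if all neighbouring lists are singletons. The vertices with longer lists therefore stay inside the contact process started from $V$. By duality,
$$T_*\le\tau_\varepsilon. \tag{4.1}$$

Conversely, take the field of Theorem 3.1 with $2\delta<\varepsilon$, and any $\phi$. At time $-t$, start two chains from the constant configurations $0$ and $1$. Suppose that they disagree at a neighbour of the vertex about to be updated. By (a) and (b), the new values then disagree with conditional probability at least $\varepsilon-2\delta$.

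Using extra randomness, we can thus declare each update open with conditional probability exactly $\varepsilon-2\delta$, in such a way that an open update next to a disagreement creates a disagreement. The set of disagreements then contains the contact process, so
$$P(T_c>t)\ge P(\tau_{\varepsilon-2\delta}>t)\quad\text{for every }\phi. \tag{4.2}$$
The right-hand side is a polynomial in $\delta$. Let $\delta\downarrow0$, using monotone convergence for the expectations. ∎

## 5. The critical value

Let $d\ge3$. Run the dual $(A_t)$ on the $d$-regular tree in continuous time, each vertex being updated at rate $1$. Starting from one token, put $m_p(t)=E|A_t|$. Let $\chi(p)=\int_0^\infty m_p(t)\,dt$, which is the expected number of tests. Define
$$p_c(d)=\sup\{p:\chi(p)<\infty\},\qquad\gamma_c(d)=1-p_c(d).$$
We have $m_p(t)\le e^{dt}$ and, by additivity, $m_p(s+t)\le m_p(s)m_p(t)$. Hence $\chi(p)<\infty$ if and only if $m_p(t)<1$ for some $t$, and in that case $m_p$ decays exponentially.

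The next proof adapts Swart's argument [20] for the ordinary contact process.

**Lemma 5.1.** *If $p_c<p<1$, then $m_p$ is unbounded.*

**Proof.** Suppose that $m_p\le M$, and take $p_0\in(p_c,p)$. Then $1\le m_{p_0}\le M$. For finite $A$, put
$$g_T(A)=\frac1T\int_0^TE_{p_0}\big[\,|A_t|\mid A_0=A\big]\,dt.$$
The generator at $p_0$ maps $g_T$ to $(E_{p_0}[\,|A_T|\mid A_0=A]-|A|)/T$, which tends to $0$. Let $g$ be a pointwise subsequential limit of $g_T$ as $T\to\infty$. Each state has finitely many transitions, so $g$ is harmonic at $p_0$. Also $g(\emptyset)=0$, $g\ge1$ on singletons, and adding one token increases $g$ by an amount in $[0,M]$.

For $v\in A$, put
$$a_v=g(A)-g(A\setminus v),\qquad b_v=g((A\setminus v)\cup\partial v)-g(A\setminus v).$$
Both lie in $[0,dM]$, and harmonicity says that $\sum a_v=p_0\sum b_v$. At parameter $p$, the drift of $g$ is therefore $(p-p_0)\sum b_v$. The sum of its squared jumps, weighted by their rates, is at most $\sum(a_v^2+b_v^2)\le2dM\sum b_v$. Since
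$$e^{-x}\le1-x+x^2\quad\text{for }|x|\le1, \tag{5.1}$$
the process $e^{-\lambda g(A_t)}$ is a supermartingale for $\lambda=(p-p_0)/(2dM)$.

The dual thus survives with probability at least $1-e^{-\lambda}$. From any state with $k$ tokens it dies out with probability at least $(1-p)^k$, so $|A_t|\to\infty$ almost surely on survival. By Fatou's lemma, this contradicts $m_p\le M$. ∎

For the closely related threshold contact process, the first-order asymptotics of the critical value were found by Xue [21]. Here we determine the next term as well.

**Theorem 5.2.** *For every $d\ge3$ we have $d-1<1/p_c(d)<d$. As $d\to\infty$, we have $1/p_c(d)=d-\kappa+o(1)$.*

**Proof.** Differentiation gives $m_p'(t)=E\sum_{v\in A_t}(p|\partial v\setminus A_t|-1)$. At $p=1/d$ this is negative for $t>0$, because adjacent tokens occur with positive probability. So $m_{1/d}(1)<1$, and continuity in $p$ gives $p_c>1/d$.

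*Stars.* Put $\ell=d-1$. A **star** consists of a centre $v$ and $\ell$ of its neighbours, called leaves. The remaining neighbour is its parent. The **star process** is the dual using only the edges from the centre to the leaves, started with tokens on the leaves. In this process, let $K$ count the bursts at the centre, $L$ the bursts at leaves, and $L'$ the distinct leaves that burst. We claim that
$$EL'\ge1\ \Rightarrow\ \chi=\infty,\qquad EL+2p\,EK<1\ \Rightarrow\ \chi<\infty. \tag{5.2}$$

For the first implication, let each leaf, at its first burst, start a star process with itself as centre and $v$ as parent, and iterate. All these processes are contained in the dual, and their centres are distinct. By the strong Markov property, generation $j$ has expected size $(EL')^j$.

For the second, use additivity. The full dual started from the leaves is the union of the following processes:

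- the star process;
- a full dual started from $\partial w\setminus v$ at each burst of a leaf $w$ in the star process;
- a full dual started from the parent at each burst of the centre in the star process.

Let $\Phi<\infty$ be its expected number of tests up to a fixed time. Two sets of leaves cover $\partial v$, so a single token causes at most $1+2p\Phi$ expected tests in that time. Hence
$$\Phi\le E[\ell+L+\ell K]+\Phi\,EL+(1+2p\Phi)EK. \tag{5.3}$$
This bounds $\Phi$ independently of the time, and proves (5.2).

*Estimates.* Let $\sigma$ be the time of the first burst at the centre, and $T_1$ the time of the first test of leaf 1. Put $I=P(T_1<\sigma<\infty)$. Let $I'$ be the probability that, in addition, the test at $T_1$ is not a burst.

Before $\sigma$, each leaf is tested at most once, and each test of the centre requires a new leaf burst. At $\sigma$, the star returns to its initial state. It follows that $P(K\ge j)\le(\ell p^2)^j$ and $I-I'\le p^2(1+\ell p)$. Counting the tokens that the centre returns to the leaves gives
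$$p\ell(1+I')\le EL'\le EL\le p\ell\big(1+I+E(K-1)^+\big). \tag{5.4}$$

Suppose that the first three updates in the star are a closed one at leaf 1, an open one at leaf 2 and an open one at the centre. This event shows that $I'\ge(1-p)p^2/d^3$. So $EL'>1$ for $p$ slightly below $1/\ell$, and $p_c<1/(d-1)$.

*Asymptotics.* Let $p=1/(d-a)$ with $a$ fixed. By (5.4), both $EL$ and $EL'$ equal $p\ell(1+I)+O(d^{-2})$. Also $p\,EK=O(d^{-2})$.

To find $I$, modify the star process so that bursts at the centre create no tokens. This does not affect $\sigma$ or $T_1$. The number $K^\circ$ of these bursts satisfies $EK^\circ(K^\circ-1)\le\ell^2p^4$. So, up to $O(d^{-2})$, $I$ equals the expected number of them after $T_1$. That number is
$$p\int_0^\infty P(T_1<t,\ \text{the centre has a token at time }t)\,dt.$$
The integrand is at most $p\ell\,te^{-t}$. As $d\to\infty$, the times of the leaf bursts converge to a Poisson process of intensity $e^{-s}ds$, independent of $T_1$. Decomposing according to the last leaf burst before $t$, we get
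$$\frac Ip\to\int_0^\infty(1-e^{-t})\int_0^te^{-s}\exp(e^{-t}-e^{-s})\,e^{-(t-s)}\,ds\,dt.$$
With $u=e^{-t}$ and $r=e^{-s}$, the limit becomes
$$\int_0^1\frac{e^{-r}}r\int_0^r(1-u)e^u\,du\,dr=\int_0^1\frac{2-r-2e^{-r}}r\,dr=1-\kappa.$$
Thus $EL$ and $EL'$ are both $1+(a-\kappa+o(1))/d$, and (5.2) completes the proof. ∎

## 6. Convergence rates

A **Markovian coupling** is a pair of processes adapted to a common filtration such that, given the past, each makes a step of the random scan Gibbs sampler. The two may update different vertices. Every $\phi$ defines such a coupling.

**Theorem 6.1.** *Let $d\ge3$, and use the random scan.*

(a) *If $\gamma>\gamma_c(d)$, there is $C=C(d,\gamma)$ such that $E[T_*]\le CN\log N$ for every graph of maximum degree at most $d$, every field with noise $\gamma$ and every multigamma coupler.*

(b) *If $\gamma<\gamma_c(d)$, there are $q$, $C$ and $c>0$ with the following property. For every large even $N$, some $d$-regular graph on $N$ vertices carries a strictly positive field on $\{0,\dots,q\}$, with pair interactions and noise $\gamma$, whose Gibbs sampler has mixing time at most $CN\log N$, while*
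$$P(T_c\le t)\le(t+1)e^{-cN}\quad\text{for all }\phi\text{ and }t.$$
*The same bound holds for the meeting time of any Markovian coupling started from the constant configurations $1$ and $0$.*

For the ordinary contact process on random regular graphs, the corresponding dichotomy is due to Lalley and Su [14] and Mourrat and Valesin [17]. The covering argument below follows [17].

**Proof of (a).** Run the continuous-time dual, with $p=\varepsilon$, on the universal cover of a component of $G$. This cover is a subtree of the $d$-regular tree. Start with one marked token above $v$. When a marked token bursts, mark the tokens at those neighbours whose fibres contain no marked token.

The marked tokens project injectively to $G$, and their projection has the transition rates of the dual on $G$. So the dual on $G$ started from $v$ survives until time $t$ with probability at most $m_\varepsilon(t)$, which decays exponentially. By additivity, the extinction time from $V$ has mean $O(\log N)$. Updates occur at total rate $N$, so $E\tau_\varepsilon=O(N\log N)$. Now apply (4.1). ∎

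For (b) we need a standard fact. Given $d\ge3$ and $\eta>0$, there is $\alpha\in(0,1)$ such that a random $d$-regular graph satisfies
$$|\partial A|\ge(d-2-\eta)|A|\quad\text{whenever }|A|\le\alpha N \tag{6.1}$$
with probability tending to $1$ [10, Theorem 4.16]. Its girth exceeds any fixed number with probability bounded away from $0$ [4]. Graphs with both properties therefore exist for all large even $N$.

**Proof of (b).** *Growth of small sets.* Let $p=\varepsilon$. By Lemma 5.1, we can choose $T$ with $m_\varepsilon(T)>8$. Choose $R$ so that the dual on a ball of radius $R$ in the tree, started from the centre, has expected size at least $8$ at time $T$. Let $g_j$ be the probability that it then occupies a given vertex at distance $j$. With $s_0=1$ and $s_j=d(d-1)^{j-1}$, we have $\sum_{j\le R}s_jg_j\ge8$.

Choose $\eta$ so that $(d-2-\eta)(d-1-\eta)^{j-1}\ge s_j/4$ for $1\le j\le R$. Let $G$ satisfy (6.1) and have girth greater than $2R+1$. Put $\alpha'=\alpha(d+1)^{-R}$, and let $|A|\le\alpha'N$.

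Iterating (6.1) shows that, for each $j\le R$, at least $s_j|A|/4$ vertices are at distance exactly $j$ from $A$. The dual started at such a vertex meets $A$ at time $T$ with probability at least $g_j$. By duality, the continuous-time contact process started from $A$ satisfies
$$E|D_T^A|\ge2|A|.$$

Put $h(A)=\int_0^TE|D_t^A|\,dt$ for all $A\subseteq V$, and let $\mathcal L$ be the generator of the contact process. Then
$$\mathcal Lh(A)=E|D_T^A|-|A|\ge|A|\quad\text{for }|A|\le\alpha'N. \tag{6.2}$$
By additivity, adding a vertex to $A$ increases $h$ by an amount in $[0,\Lambda]$, where $\Lambda=e^{dT}$. Counting vertices not yet updated gives $h(A)\ge(1-e^{-T})|A|$.

*The coupled chains.* Take the field of Theorem 3.1 with $\delta=1/(10\Lambda(d+1))$. Let $(X_t,Y_t)$ be a Markovian coupling with $X_0\equiv1$ and $Y_0\equiv0$, and put
$$\Delta_t=\{v:X_t(v)\notin\{0,Y_t(v)\}\}.$$
Then $\Delta_0=V$, and $\Delta_t$ is empty when the chains meet. Condition on the past, and write $A=\Delta_t$.

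Suppose that $v$ has a neighbour in $A$. For $s\notin\{0,X_t(v),Y_t(v)\}$,
$$P\big(X_{t+1}(v)=s\ne Y_{t+1}(v)\big)\ge\frac{(\pi_v(s\mid X_t)-\pi_v(s\mid Y_t))^+}N.$$
Summing over $s$ and using Theorem 3.1, we see that, with probability at least $(\varepsilon-4\delta)/N$, the chain $X$ changes at $v$ and $v\in\Delta_{t+1}$.

If $X$ changes at a vertex of $A\cup\partial A$, let $A'$ be $A$ modified at that vertex so as to agree with $\Delta_{t+1}$. Otherwise let $A'=A$. Then:

- each vertex of $\partial A$ is added with probability at least $(\varepsilon-4\delta)/N$;
- each vertex of $A$ with a neighbour in $A$ is removed with probability at most $(\gamma+4\delta)/N$;
- each other vertex of $A$ is removed with probability at most $1/N$.

The corresponding rates in $\mathcal L$ are $\varepsilon$, $\gamma$ and $1$.

At most one vertex of $A'$ is missing from $\Delta_{t+1}$. This can happen only on the event $\mathcal E$ that $Y$ changes to the value $X_t(u)$ at some $u\in A$, and $P(\mathcal E)\le\delta|A|/N$. Hence
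$$h(\Delta_{t+1})-h(A)\ge Z:=h(A')-h(A)-\Lambda\mathbf 1_{\mathcal E}.$$
We have $|Z|\le2\Lambda$. If $|A|\le\alpha'N$, then (6.2) gives
$$EZ\ge\frac{\mathcal Lh(A)-5\delta\Lambda(d+1)|A|}N\ge\frac{|A|}{2N},\qquad EZ^2\le\frac{4\Lambda^2(d+2)|A|}N.$$

Let $\lambda=1/(8\Lambda^2(d+2))$. By (5.1), $e^{-\lambda h(\Delta_t)}$ has nonpositive drift when $|\Delta_t|\le\alpha'N$. When $|\Delta_t|>\alpha'N$, we have $|\Delta_{t+1}|\ge\alpha'N-2$, so $e^{-\lambda h(\Delta_{t+1})}\le e^{-cN}$ for some $c=c(d,\gamma)>0$ and all large $N$. The same bound holds at time $0$.

Stop the process when $\Delta$ first becomes empty. By induction, $Ee^{-\lambda h(\Delta_t)}\le(t+1)e^{-cN}$ for the stopped process. Since $h(\emptyset)=0$, this bounds the probability that the chains have met by time $t$. It therefore also bounds $P(T_c\le t)$. ∎

## 7. Other scans

The scan is the remaining freedom in the algorithm. The next result shows that for large $d$ the random scan is not optimal, and identifies the possible gain.

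**Theorem 7.1.** *Fix a real number $a$, let $d$ be sufficiently large in terms of $a$, and let $1/(1-\gamma)=d-a$.*

(a) *If $a<\frac12$, then every graph of maximum degree at most $d$ has a periodic scan for which $E[T_*]\le C(d,a)N\log N$, for every field with noise $\gamma$ and every multigamma coupler.*

(b) *If $a>\frac12$, there are $q$ and $c>0$ such that, for every large even $N$, some $d$-regular graph on $N$ vertices carries a field as in Theorem 3.1 with $P(T_c\le t)\le te^{-cN}$ for every deterministic scan, every $\phi$ and every $t$.*

*The conclusion of (b) also holds whenever $d\ge3$ and $1/(1-\gamma)<d-1$.*

By conditioning, (b) extends to any randomized scan that is independent of the $U_t$.

### 7.1. A scan with many time scales

A burst at the centre of a star returns tokens only to leaves that have already been tested. After a leaf bursts, we would therefore like to test the centre before many further leaves are tested. To arrange this at all vertices at once, we cluster the updates on many scales.

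**Proof of Theorem 7.1(a).** Put $p=\varepsilon$. We bound the dual started from one token. For this purpose we may embed $G$ in a finite $d$-regular graph, and afterwards omit the updates outside $G$.

*The scan.* Fix a large integer $b$ with $22/b<\frac12-a$, and put $H=b^2$ and $n=b^H$. Let $\mathcal C$ consist of the integers whose residue modulo $n$ has no base-$b$ digit equal to $b-1$. Its density is $(1-1/b)^H\le e^{-b}$.

Choose shifts $x_v\in\mathbb Z_n$ such that no vertex has more than $2d/n$ neighbours with the same shift. For large $d$ this is possible by the Lovász local lemma. Indeed, with independent uniform shifts, the condition fails at a given vertex with probability $e^{-\Omega(d)}$, and this event depends on at most $d^2$ of the others.

Reading backwards in time, in round $i=1,2,\dots$ we update, in a fixed order, all $v$ with $i+x_v\in\mathcal C$. A period of $n$ rounds updates every vertex, and contains at most $nN$ updates in $G$. The **phase** of an update is $i+x_v$ modulo $n$. It is **bad** if it has four consecutive digits equal to $b-2$, and **good** otherwise.

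Consider a star whose centre has just been updated, in round $i$. We claim two properties.

1. At most $4d/b$ leaves have a bad phase at their next update.
2. If the centre's phase is good, then at most $12d/b$ leaves have their next update between any two consecutive updates of the centre.

Let $Z$ be uniform on $\{0,\dots,n-1\}$, and let $z$ be the least element of $\mathcal C$ with $z\ge Z$. If $z\ne Z$, the digits of $z$ below the highest changed digit are zero. So $z$ can be bad only if $Z$ has three consecutive digits $b-2$, which has probability at most $H/b^3=1/b$. A leaf's next update is its first from round $i$ onwards, or its first from round $i+1$ onwards. This proves the first property.

For the second, put $\Gamma(y)=P(\mathcal C\cap(Z,Z+y]\ne\emptyset)$. An aligned block of length $b^k$ meets $\mathcal C$ exactly when its first point lies in $\mathcal C$. The interval $(Z,Z+b^k]$ lies in two consecutive blocks and contains the first point of the second. If only the first block meets $\mathcal C$, then digit $k$ of $Z$ is $b-2$. Therefore
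$$0\le\Gamma(b^k)-(1-1/b)^{H-k}\le1/b,\qquad0\le k\le H.$$

If $z$ is the centre's phase, then $z+b^k\in\mathcal C$ whenever $k=H$ or digit $k$ of $z$ is not $b-2$. For good $z$, the centre is thus updated in rounds $i+y_j$, where $0=y_0<y_1<\dots<y_m=n$, the positive $y_j$ are powers of $b$, $y_1\le b^3$, and $y_{j+1}\le b^4y_j$ for $j\geq1$. It follows that $\Gamma(y_{j+1})-\Gamma(y_j)\le5/b$ for all $j$. Allowing also for leaves updated in round $i+y_j$ itself, at most a fraction $6/b$ of the shifts are involved. This proves the second property.

*The branching estimate.* We use the star decomposition from Section 5, which is valid on any $d$-regular graph. Number the leaves in the order of their first tests. The first burst at the centre must occur at the centre's first update after the burst of some leaf $k$. For a good initial phase, the expected number of tokens it returns to the leaves is therefore at most
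$$\sum_{k=1}^{\ell}p^2(k+12d/b)\le\tfrac12+13/b.$$
For a bad phase it is at most $p^2\ell^2\le1$. As before, $P(K\ge j)\le(\ell p^2)^j$, so later bursts at the centre return $O(1/d)$ tokens in expectation.

Let $\Phi_{\rm good}$ and $\Phi_{\rm bad}$ be the largest expected numbers of tests, within a fixed number of steps, for a full dual started from the leaves of a star in a good or a bad phase. Put $\Phi=\max\{\Phi_{\rm good},\Phi_{\rm bad}/(1+2p)\}$. The argument for (5.3), together with the first property, gives
$$\Phi_{\rm good}\le O(d)+p\big(\ell+\tfrac12+22/b+O(1/d)\big)\Phi,$$
$$\Phi_{\rm bad}\le O(d)+p\big(\ell+1+9/b+O(1/d)\big)\Phi.$$
Since $1/p=\ell+1-a$, for large $d$ the two coefficients of $\Phi$ are less than $1$ and $1+2p$ respectively. So $\Phi$ is bounded independently of the number of steps. Hence one token causes at most $C_0=C_0(d,a)$ tests in expectation.

Every token present at the start of a period is tested during that period. Each vertex $v$ therefore has an $r(v)\in\{1,\dots,\lceil2C_0\rceil\}$ such that the dual from $v$ has expected size at most $\frac12$ after $r(v)$ periods. Let $\mu_r$ be the maximum over $v$ of the expected size after $r$ periods. By additivity, for $r\geq\lceil2C_0\rceil$,
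$$\mu_r\le\tfrac12\max\{\mu_{r'}:r-\lceil2C_0\rceil\le r'<r\}.$$
So $\mu_r$ decays exponentially, and the dual from $V$ dies within $O(\log N)$ periods in expectation. Now apply (4.1). ∎

### 7.2. No scan does better

**Proof of Theorem 7.1(b) and of the final assertion.** Put $f(j)=(j-1)^+$ and $F(j)=\sum_{0\le i<j}f(i)$. Then $F$ is convex and nondecreasing, and $F(d-3)\sim d^2/2$. Under either hypothesis, we can choose $p<\varepsilon$ with
$$p\le\frac1{d-2},\qquad\frac1p<d-1+p^2F(d-3).$$
Choose $\theta,\eta\in(0,1)$ so small that, with $\beta=1-\theta$,
$$c_0:=1-2\theta-\frac{1/p-\beta p^2F(d-3)}{d-1-\eta}>0.$$
Let $G$ satisfy (6.1). By (4.2), it suffices to prove that $P(\tau_p\le t)\le te^{-cN}$.

*A potential.* Run the dual from $V$, fix a step $s$, and count only what happens after step $s$. A vertex is **young** until its first burst, and **old** afterwards. Let $B$ be the set of old vertices, $U$ the set of tested vertices, and $M$ the number of tests of young vertices.

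When $v$ becomes old, it adopts as **children** its young neighbours that have not yet been adopted. Let $j_v$ count the children whose first test after adoption has taken place and was not a burst. Let $c_v$ be the indicator that $v$ has a token. We say that $v$ becomes **settled** the first time it bursts while $j_v\ge1$. Let $r_v$ be the value of $j_v$ at that moment, with $r_v=0$ for unsettled $v$. Define
$$\psi_v=\begin{cases}\beta p\,c_vf(j_v)-\beta p^2F(j_v)&\text{if $v$ is unsettled,}\\ f(r_v)-\beta p^2F(r_v)&\text{if $v$ is settled,}\end{cases}$$
and
$$\Psi=\sum_{v\in B}\psi_v+\frac{|B|}p-\beta M.$$
Initially $\Psi=0$, and each $\psi_v$ starts at $0$. The increments are as follows.

- At a test of a young vertex, $|B|/p-\beta M$ increases by $\theta$ on average.
- If that test is the first since adoption by a vertex $v$ that is still unsettled, then $\psi_v$ may also change. With $j=j_v\le d-1$, its mean increment is $\beta p^3f(j)$ if $c_v=0$, and $\beta p(1-p)\big(f(j+1)-f(j)-pf(j)\big)$ if $c_v=1$. Both are nonnegative, since $p(d-2)\le1$.
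- At a test of an unsettled old vertex $v$, the increment of $\psi_v$ is $f(j_v)(\mathbf 1_{\rm burst}-\beta p)$. This either vanishes or has mean at least $\theta p$.
- Every other change comes from some $c_v$ becoming $1$, and is nonnegative.

So, conditionally on the past, each increment of $\Psi$ is bounded below by a variable which is either zero, or has mean at least $\theta p$ and is bounded in terms of $d$ and $p$. By (5.1), $e^{-\lambda\Psi}$ is a supermartingale for some $\lambda>0$ independent of $N$ and of the scan. With $k=\lfloor\alpha N\rfloor$, we obtain
$$P(\Psi\le-c_0k\text{ at some time})\le e^{-\lambda c_0k}. \tag{7.1}$$

*The potential at extinction.* Suppose that $\tau_p\le t$. Every vertex is tested before extinction, so there is an $s<t$ for which $|U|=k$ at extinction. We evaluate all quantities at that time.

Since no tokens remain, $B\cup\partial B\subseteq U$. By (6.1), $|B|\le k/(d-1-\eta)$. Each vertex of $\partial B$ is counted in some $j_v$, so $\sum j_v\ge(d-3)|B|$. By convexity, $\sum F(j_v)\ge F(d-3)|B|$.

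For every $v\in B$, we have $\psi_v\le r_v-\beta p^2F(j_v)$. For unsettled $v$ this holds because $c_v=0$. For settled $v$ it follows from $\psi_v\le r_v-1$ and $p^2F(d)\le1$.

Put $R=\sum r_v$. A child counted in $r_v$ has had a test which left it young, and it carries a token just after $v$ becomes settled. It is therefore tested at least twice while young. Different vertices have disjoint sets of children, so $R\le k$ and $M\ge k+R$. Altogether,
$$\Psi\le R+\Big(\frac1p-\beta p^2F(d-3)\Big)\frac{k}{d-1-\eta}-\beta(k+R)\le-c_0k.$$
Summing (7.1) over the $t$ possible values of $s$ completes the proof. ∎

## 8. Concluding remarks

The slow coalescence in our examples occurs although the Gibbs sampler has nearly the spectral gap of a product measure. Since $p_c(d)<1/(d-1)$, it even occurs inside the range of the disagreement percolation criterion of van den Berg and Maes [2]. Any guarantee for this algorithm beyond our thresholds must use more about the field than $\gamma$ and $d$.

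The examples use edge-dependent interactions and a large state space, whose size depends on $d$ and $\gamma$ but not on $N$. We do not know the threshold for a fixed number of states, and we have not treated the critical case $\gamma=\gamma_c(d)$. The lower bounds also do not cover block updates, scans that depend on the $U_t$, or the Metropolis–Hastings variants discussed in [8].
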